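\documentclass[12pt,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[a4paper,width=16.2cm,top=3cm,bottom=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[theorem]
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\bK}{\mathbf K}
\newcommand{\bI}{\mathbf I}
\newcommand{\bL}{\mathbf L}
\newcommand{\bN}{\mathbf N}
\newcommand{\bW}{\mathbf W}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Tr}{Tr}
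\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\err}{err}

\title[Smaller coresets via asymmetry]{Smaller coresets via asymmetry:\\ DPPs, sunflowers, and conservation laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A coreset of $m$ points drawn from a determinantal point process (DPP) can have error $m^{-(1+\delta)/2}$ with $\delta>0$, which beats independent sampling. For Hermitian kernels, the worst-case gain $\delta$ is at most $2$ divided by the dimension. Non-symmetric kernels have entered this theory as a harder case for concentration inequalities. We ask whether they can give \emph{smaller} coresets, and show that they can, by an amount governed by their operator norm. For every data set, every $D$-dimensional class of queries and every integer $k$, we construct a kernel of norm at most $k$ with $\delta=2k/D$. The coreset size is then $\mathcal O(\eps^{-2D/(D+2k)})$, an arbitrarily small power of $1/\eps$. For $C^s$ queries in $d$ variables, the same construction approaches the optimal Monte Carlo exponent $2s/d$. Conversely, for $k$ up to a constant multiple of $D$, kernels of norm at most $k$ cannot guarantee sub-Gaussian errors with $\delta$ larger than a constant times $k/D$. The converse rests on a structure theorem for arbitrary finite DPPs: very concentrated linear statistics force the process to be a random orientation of a graph with almost deterministic in-degrees.
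\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Consider a data set $\cX$ of $n$ points and a class $\cF$ of real functions on $\cX$, the \emph{queries}. Training a model often amounts to minimizing the loss $L(f):=\sum_{x\in\cX}f(x)$ over $f\in\cF$. In linear regression, for instance, the queries are quadratic polynomials and span a space of finite dimension. In logistic regression they are smooth functions of the data. A \emph{coreset} is a small weighted subset of $\cX$ on which all these losses can be evaluated up to an error $\eps n$.

Independent sampling gives coresets of size of order $\eps^{-2}$. Tremblay, Barthelm\'e and Amblard \cite{TBA} proposed to sample from a determinantal point process (DPP) instead, weighting each point by the inverse of its inclusion probability. Bardenet, Ghosh, Simon-Onfroy and Tran \cite{BGST} proved that this can reduce the size to about $\eps^{-2/(1+\delta)}$, with $\delta=1/d$ for data drawn from a density in dimension $d$. Their approach has since been developed for clustering \cite{CMRT}, and wavelet kernels have raised the exponent to $\delta=2s/d$ for queries of regularity $s\le1$ \cite{TGBG}. To our knowledge, $2/d$ is the best exponent known for a DPP with these weights. All of these kernels are Hermitian.

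The paper \cite{BGST} also proves a concentration inequality for non-symmetric kernels, whose range of validity shrinks as the operator norm of the kernel grows. A large norm appears there only as a cost. This suggests a question which does not seem to have been raised: \emph{can a non-symmetric kernel give a smaller coreset than any Hermitian one, and how much does a given operator norm buy?}

We show that the norm multiplies the exponent. For queries in a space of dimension $D$, kernels of norm at most $k$ achieve $\delta=2k/D$ on every data set, while Hermitian kernels stop at $2/D$. The construction partitions the data into families of small sets on which all queries have nearly the same sum, and picks one set from each family. The harder half of the paper is the converse: among all DPPs of norm at most $k$, the best sub-Gaussian exponent is of order $k/D$. For a non-symmetric kernel, the variance is a signed sum and offers no direct lower bound. We prove instead that strong concentration always comes from an approximate conservation law on a graph, and that generic data admit few such laws.

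Several ingredients are borrowed. Picking one of several disjoint sets is determinantal by Borodin's theorem on loop-free Markov chains \cite{Bor}. Sunflowers were used to find disjoint sets with equal sums by Erd\H os and S\'ark\"ozy \cite{ES}. Sampling groups of points with matching moments is the idea behind Haber's quadrature \cite{Hab}; see also balanced sampling \cite{DT}. Our structure theorem can be read as a robust form of Frank's weight splitting for matroid intersection \cite{Fra}. Its proof uses an inequality of Gurvits \cite{Gur}, in the spirit of \cite{AO,SV}.

Our results concern DPPs with inverse-probability weights. If the weights may depend on the whole sample, faster rates are known \cite{BBC}, and for a finite-dimensional class Carath\'eodory's theorem even gives an exact coreset.

Section~\ref{s:back} fixes definitions. Section~\ref{s:res} states the results, and Section~\ref{s:disc} discusses what they leave open. All proofs are in the Appendix.

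\section{Background}\label{s:back}

\subsection{Determinantal point processes.}
A random subset $\cS$ of $\cX$ is a DPP with kernel $\bK\in\mathbb C^{n\times n}$ if $\PP(T\subset\cS)=\det\bK_T$ for all $T\subset\cX$. No symmetry is assumed. Equivalently,
\begin{equation}\label{e:gen}
\E\Big[\prod_{x\in\cS}a_x\prod_{x\notin\cS}b_x\Big]=\det\big[\Diag(a)\bK+\Diag(b)(\bI-\bK)\big],\qquad a,b\in\mathbb C^\cX.
\end{equation}
We write $p_x:=\bK_{xx}=\PP(x\in\cS)$, and $\Lambda(h):=\sum_{x\in\cS}h(x)$ for the linear statistic of $h$.

For matrices, $\|\cdot\|$ is the operator norm. It is convenient to measure a kernel by $\|2\bK-\bI\|$, which differs from $2\|\bK\|$ by at most $1$. The role of the matrix $2\bK-\bI$ was emphasized by Poinas \cite{Poi}.

\begin{example}[The usual kernels]\label{ex:usual}
A Hermitian kernel satisfies $0\preceq\bK\preceq\bI$, so $\|2\bK-\bI\|\le1$. The non-symmetric DPPs of \cite{GBDK} have $\bK=\bL(\bI+\bL)^{-1}$, with $\bL$ real and $\bL+\bL^\top\succeq0$. Then $2\bK-\bI=(\bL-\bI)(\bL+\bI)^{-1}$ is again a contraction.
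\end{example}

\begin{example}[Cluster sampling]\label{ex:cluster}
Split $r\ell$ points into $r$ clusters of size $\ell$, and let $\cS$ be a uniformly chosen cluster. Label the points $(j,a)$, where $j\le r$ is the cluster and $a\le\ell$. Lemma~\ref{l:cluster} checks that $\cS$ is a DPP with
\[
\bK_{(j,a),(j',b)}=\frac1r-\mathbf 1\{j=j',\ a>b\},\qquad \|2\bK-\bI\|=\cot\frac{\pi}{4\ell}.
\]
The norm does not depend on the number of clusters.
\end{example}

\subsection{Coresets.}
As in \cite{BGST}, we assume $p_x>0$ for all $x$, and estimate $L(f)$ without bias by $L_\cS(f):=\sum_{x\in\cS}f(x)/p_x$. We put
\[
\err(f):=\frac1n\big(L_\cS(f)-L(f)\big).
\]
The set $\cS$ is an additive $\eps$-coreset if $|\err(f)|\le\eps$ for all $f\in\cF$. If $L(f)\ge c_0n$ on $\cF$, the relative error is then at most $\eps/c_0$. Our main assumption is that, for some functions $f_1,\dots,f_D$ on $\cX$,
\begin{equation}\tag{A}\label{A}
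\cF\subset\{f\in\operatorname{span}(1,f_1,\dots,f_D):\ \|f\|_\infty\le1\}.
\end{equation}
After scaling, this covers any bounded class satisfying assumption (A.1) of \cite{BGST}.

\begin{definition}[Optimal exponent]\label{d:exp}
Let $\kappa\ge1$. We write $\delta^*(\kappa,D)$ for the supremum of all $\delta$ for which there is a constant $C$ with the following property. For all $1\le m\le n$ and every class satisfying \eqref{A} on $n$ points, some DPP with $\|2\bK-\bI\|\le\kappa$, $\E|\cS|\le m$ and $\min_xp_x\ge m/(8n)$ satisfies
\[
\PP\big(\exists f\in\cF:|\err(f)|\ge\eps\big)\le C\exp\big(-\eps^2m^{1+\delta}/C\big),\qquad\forall\eps>0.
\]
\end{definition}

The bound on $p_x$ is the hypothesis $\bK_{xx}\ge\rho m/n$ of \cite{BGST}, with $\rho$ fixed for definiteness. The tail bound has the form of \cite[Theorem 6]{BGST}, except that we require it for all $\eps$.

\section{Theoretical results}\label{s:res}

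We begin with a general result on linear statistics. We then determine the order of $\delta^*(\kappa,D)$, and finally treat smooth queries.

\subsection{Conservation laws for linear statistics of DPPs.}
Two maps $\pi^-,\pi^+:\cX\to\mathbb Z^D$ define a multigraph with one edge $\{\pi^-(x),\pi^+(x)\}$ for each $x\in\cX$. Loops are allowed, and the vertices are the endpoints of the edges. A sample $\cS$ orients this graph: the edge $x$ points to $\pi^+(x)$ if $x\in\cS$, and to $\pi^-(x)$ otherwise. The in-degree of a vertex $z$ is
\[
N_z:=\#\{x\in\cS:\pi^+(x)=z\}+\#\{x\notin\cS:\pi^-(x)=z\}.
\]
Since $\sum_zN_zz=\sum_x\pi^-(x)+\Lambda(\pi^+-\pi^-)$, deterministic in-degrees make the linear statistic of $\pi^+-\pi^-$ constant. For DPPs there is an approximate converse.

\begin{theorem}[Conservation law]\label{t:law}
Let $\cS$ be any DPP on $n$ points, and let $h=(h_1,\dots,h_D):\cX\to\mathbb R^D$ satisfy
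\[
\E\exp\big(\Lambda(h_i)-\E\Lambda(h_i)\big)\le e^n,\qquad 1\le i\le D.
\]
Let $\gamma>0$ and $R:=26D^2e^{24/\gamma}$. Then there are maps $\pi^\pm:\cX\to\mathbb Z^D$ and integers $q_z$ such that
\[
\max_{x\in\cX}\Big\|\frac{h(x)}R-\big(\pi^+(x)-\pi^-(x)\big)\Big\|_\infty\le1
\qquad\text{and}\qquad
\E\sum_z|N_z-q_z|\le\gamma n.
\]
\end{theorem}

\begin{remark}
The resolution $R$ depends neither on $n$, nor on the kernel, nor on the size of $h$. We will apply the theorem to functions $h$ whose values grow like a power of $n$.
\end{remark}

\subsection{Non-symmetric DPPs for coresets.}

\begin{theorem}[Construction]\label{t:upper}
Assume \eqref{A}. Let $k\ge1$ and $1\le m\le n$ be integers, and let $\delta=2k/D$. There is a DPP of constant cardinality, with a real kernel, such that
\begin{equation}\label{e:kernel}
\|2\bK-\bI\|\le\cot\frac\pi{4k},\qquad|\cS|\le m,\qquad\min_xp_x\ge\frac{m}{(4+2\delta)n},
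\end{equation}
and
\[
\PP\big(\exists f\in\cF:|\err(f)|\ge\eps\big)\le2\cdot5^{D+1}\exp\big(-c\,\eps^2m^{1+\delta}\big),\qquad\forall\eps>0.
\]
Here $c>0$ depends only on $k$ and $D$.
\end{theorem}

\begin{remark}
The first bound in \eqref{e:kernel} implies $\|\bK\|\le k$. At any fixed confidence level, we obtain $\eps$-coresets of size $\mathcal O(\eps^{-2D/(D+2k)})$. For instance, $k=D$ gives size $\mathcal O(\eps^{-2/3})$ in every dimension. No generative model for the data and no density estimate are needed.
\end{remark}

For the converse, we fix $\kappa\ge1$ and $0<\tau\le1/2$, and consider all DPPs with
\begin{equation}\label{e:class}
\|2\bK-\bI\|\le\kappa,\qquad\E|\cS|\le n/2,\qquad\min_xp_x\ge\tau.
\end{equation}

\begin{theorem}[Converse]\label{t:lower}
Let $200\kappa/(\tau^2D)<\delta\le2$ and $C>0$. Draw the values $f_i(x)$, for $i\le D$ and $x\in\cX$, independently and uniformly from $[0,1]$. With probability tending to $1$ as $n\to\infty$, no DPP satisfies both \eqref{e:class} and
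\begin{equation}\label{e:tail}
\PP\big(|\err(f_i)|\ge\eps\big)\le C\exp\big(-\eps^2n^{1+\delta}/C\big),\qquad\forall\eps>0,\ \forall i\le D.
\end{equation}
\end{theorem}

The kernel in Theorem~\ref{t:lower} may be complex, and may depend on the $f_i$ in any way. In two regimes, an elementary argument bounds the variance itself.

\begin{theorem}[Variance barriers]\label{t:var}\leavevmode
\begin{enumerate}
\item[(a)] Let $\cX=\{1/q,2/q,\dots,1\}^D$, $f_0=1$ and $f_i(x)=x_i$. If $\|2\bK-\bI\|\le1$ and $\E|\cS|\le m$, where $1\le m\le n/4$, then
\[
\max_{0\le i\le D}\Var[\err(f_i)]\ge c_D\,m^{-1-2/D},
\]
with $c_D>0$ depending only on $D$.
\item[(b)] If $n\ge2$ and $D\ge2(\kappa/\tau)^4\log n$, there are $f_1,\dots,f_D:\cX\to\{\pm1\}$ such that every DPP satisfying \eqref{e:class} has $\max_i\Var[\err(f_i)]\ge1/(2n)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For Hermitian kernels, (a) is a routine consequence of the classical variance formula, and we include it as a benchmark. It shows that, for $k\ge2$, Theorem~\ref{t:upper} has a better worst-case rate in mean square than all the kernels of Example~\ref{ex:usual}, symmetric or not. Part (b) shows that a bounded norm does not help in very high dimension.
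\end{remark}

\begin{corollary}\label{c:main}
We have $\delta^*(1,D)=2/D$. Moreover, for a universal constant $A$,
\[
\frac{3\kappa}{4D}\le\delta^*(\kappa,D)\le\frac{A\kappa}D,\qquad1\le\kappa\le D/A.
\]
\end{corollary}

\subsection{Application: smooth queries.}
The effect of smoothness on the rate is listed as an open direction in \cite{BGST}. By Theorem~\ref{t:var}(a), Hermitian kernels cannot pass $\delta=2/d$ on $[0,1]^d$, even for affine queries. Non-symmetric kernels can.

\begin{theorem}[Smooth queries]\label{t:smooth}
Let $\cX\subset[0,1]^d$, let $s,k\ge1$ and $1\le m\le n$ be integers, and put
\[
\delta:=\frac{2s}{d+b/k},\qquad b:=\sum_{\nu\in\mathbb N^d,\ 1\le|\nu|<s}(s-|\nu|).
\]
There is a DPP of constant cardinality satisfying \eqref{e:kernel} with the following property. Let $\cF$ be any class of $C^s$ functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,s$ are bounded by $1$. If $\cF$ has an $\eps/4$-net of size $\mathcal N$ for the sup norm, then
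\[
\PP\big(\exists f\in\cF:|\err(f)|\ge\eps\big)\le2\mathcal N\exp\big(-c\,\eps^2m^{1+\delta}\big),
\]
where $c>0$ depends only on $s,k,d$.
\end{theorem}

\begin{remark}
Already $s=k=2$ gives $\delta=8/(3d)$, with $\|\bK\|<1.71$. As $k$ grows, $\delta$ tends to $2s/d$, the optimal exponent for randomized integration of $C^s$ functions \cite{Bak}. For the Lipschitz-parametrized classes of \cite{BGST}, $\mathcal N$ is polynomial in $1/\eps$ and costs only a logarithm.
\end{remark}

\section{Discussion}\label{s:disc}

\subsection{Limitations.}
Theorem~\ref{t:lower} uses the tail bound for all $\eps$, including deviations beyond the range considered in \cite{BGST}. For $\kappa>1$ and fixed $D$, it therefore does not exclude a better exponent for the variance alone, or at a fixed confidence level. Its hard instances have $n$ proportional to $m$. This suffices for the worst case in Definition~\ref{d:exp}, but says nothing about $n\gg m$. The two constants in Corollary~\ref{c:main} are far apart.

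On the algorithmic side, a sample costs $\mathcal O(m)$ once the kernel is built. Building it involves a search over $k$-subsets of the data, which is realistic only for small $k$. We report no experiments.

\subsection{Future work.}
The main question left open is whether Theorem~\ref{t:lower} holds for the variance. It would also be interesting to know whether $2k/D$ is the exact exponent at $\kappa=\cot(\pi/4k)$ for large $D$, as it is for $k=1$. Finally, our kernels can have rank of order $n$. We do not know whether non-symmetric kernels of rank $m$ can pass the Hermitian barrier when $n\gg m$.

\section{Appendix}

For a function $\psi$ and a finite set $T$, we write $\psi(T):=\sum_{a\in T}\psi(a)$. Shannon entropy, with natural logarithms, is denoted by $H$.

\subsection{Proof of Theorem \ref{t:law}}

We will compare $\cS$ with a Hermitian DPP on a set twice as large, so we start with two estimates for such processes. Let $\cT$ be a DPP on a finite set $\Omega$ whose kernel $\Pi$ is an orthogonal projection of rank $n$. Put $w_{ab}:=|\Pi_{ab}|^2$. Sums over $\{a,b\}$ run over unordered pairs of distinct points.

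We use the following standard facts; see \cite{HKPV}. We have $|\cT|=n$, each count $|\cT\cap A|$ is distributed as a sum of independent Bernoulli variables, and
\begin{equation}\label{e:cov}
\Cov[\psi(\cT),\psi'(\cT)]=\sum_{\{a,b\}}w_{ab}\,(\psi(a)-\psi(b))(\psi'(a)-\psi'(b)).
\end{equation}
If $\Pi=UU^*$ with $U^*U=\bI$, then $\PP(\cT=T)=|\det U_T|^2$, where $U_T$ consists of the rows in $T$. Hence $\E e^{\psi(\cT)}=\det(U^*e^\psi U)$. Tilting the law by $e^{\psi(\cT)}$ gives the projection DPP onto the range of $e^{\psi/2}U$. Define
\[
F(\psi):=\log\E\exp\big(\psi(\cT)-\E\psi(\cT)\big)\ge0.
\]

\begin{lemma}\label{l:proj}
For every $\psi:\Omega\to\mathbb R$,
\begin{align}
F(\psi)&\le2\sum_{\{a,b\}}w_{ab}\big(\cosh(\psi(a)-\psi(b))-1\big),\label{e:Fup}\\
\sum_{\{a,b\}}w_{ab}|\psi(a)-\psi(b)|&\le3F(\psi)+4n.\label{e:Flow}
\end{align}
\end{lemma}

\begin{proof}
A product of two positive definite matrices has positive eigenvalues, and $\log y\le y-1$. Therefore
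\[
F(\psi)\le F(\psi)+F(-\psi)=\log\det\big(U^*e^\psi U\,U^*e^{-\psi}U\big)\le\Tr[\Pi e^\psi\Pi e^{-\psi}]-n.
\]
Since $n=\sum_{a,b\in\Omega}w_{ab}$, this is \eqref{e:Fup}.

For \eqref{e:Flow}, assume first that $\psi$ is integer-valued. Adding a constant changes neither side, so we may write $\psi=\sum_{j=1}^J\mathbf 1_{A_j}$ with $A_1\supset\dots\supset A_J$. Let $G(t):=F(\sum_jt_j\mathbf 1_{A_j})$ for $t\in\mathbb R^J$. The derivative $\partial_i\partial_jG$ is the covariance of $|\cT\cap A_i|$ and $|\cT\cap A_j|$ under a tilted law. As the sets are nested, \eqref{e:cov} for the tilted DPP shows that it is nonnegative. Together with $G(0)=0$, this gives
\[
F(\psi)=G(1,\dots,1)\ge\sum_jF(\mathbf 1_{A_j}).
\]
Tilting a Bernoulli variable with parameter $t\ge0$ multiplies its variance by at least $e^{-t}$. By Taylor's formula,
\[
F(\mathbf 1_A)\ge\Var|\cT\cap A|\int_0^1(1-t)e^{-t}\,dt=e^{-1}\Var|\cT\cap A|.
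\]
Summing over $j$ and using \eqref{e:cov}, we obtain $\sum_{\{a,b\}}w_{ab}|\psi(a)-\psi(b)|\le eF(\psi)$.

For general $\psi$, apply this to $\lfloor\psi\rfloor$. We have $F(\lfloor\psi\rfloor)\le F(\psi)+n$ because $|\cT|=n$. Rounding changes each difference by at most $1$, and $\sum_{\{a,b\}}w_{ab}\le n/2$. The left side of \eqref{e:Flow} is thus at most $e(F(\psi)+n)+n/2$.
\end{proof}

We also need Gurvits' inequality \cite{Gur}: if $A_1,\dots,A_n$ are positive semidefinite Hermitian $n\times n$ matrices, then the coefficient of $t_1\cdots t_n$ in $\det(\sum_xt_xA_x)$ is at least
\begin{equation}\label{e:gur}
\frac{n!}{n^n}\ \inf_{t\in(0,\infty)^n}\frac{\det(\sum_xt_xA_x)}{t_1\cdots t_n}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:law}]
\emph{Step 1: doubling.} Let $\Omega:=\{x^+,x^-:x\in\cX\}$. For $S\subset\cX$, put $\hat S:=\{x^+:x\in S\}\cup\{x^-:x\notin S\}$. Let $\bW$ be the $2n\times n$ matrix whose rows $\bW_{x^+}$ and $\bW_{x^-}$ are row $x$ of $\bK$ and of $\bI-\bK$, respectively. It has rank $n$, and \eqref{e:gen} gives $\PP(\cS=S)=|\det\bW_{\hat S}|$. For $\phi:\Omega\to\mathbb R$, set
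\[
Z(\phi):=\det(\bW^*e^\phi\bW)=\sum_{|T|=n}|\det\bW_T|^2e^{\phi(T)},\qquad Q_\phi(T):=\frac{|\det\bW_T|^2e^{\phi(T)}}{Z(\phi)}.
\]
Then $Q_\phi$ is the law of the projection DPP onto the range of $e^{\phi/2}\bW$. The function $\Psi(\phi):=\log Z(\phi)-\E\phi(\hat\cS)$ is convex. Since $Q_\phi(\hat S)=\PP(\cS=S)^2e^{\phi(\hat S)}/Z(\phi)$, the relative entropy of the law of $\hat\cS$ with respect to $Q_\phi$ is
\begin{equation}\label{e:KL}
\KL(\hat\cS\,\|\,Q_\phi)=H(\cS)+\Psi(\phi).
\end{equation}
As $H(\cS)\le n$, it follows that $\Psi\ge-n$.

\emph{Step 2: splitting the test functions.} Put $h_0:=0$ and fix $0\le i\le D$. Apply \eqref{e:gur} to
\[
A_x=e^{h_i(x)}\bW_{x^+}^*\bW_{x^+}+\bW_{x^-}^*\bW_{x^-}.
\]
If $\phi(x^-)=\log t_x$ and $\phi(x^+)=\log t_x+h_i(x)$, then $\det(\sum_xt_xA_x)=Z(\phi)$ and $\E\phi(\hat\cS)=\sum_x\log t_x+\E\Lambda(h_i)$. The coefficient of $t_1\cdots t_n$ is
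\[
\sum_S\PP(\cS=S)^2e^{h_i(S)}\le\E e^{\Lambda(h_i)}\le e^{n+\E\Lambda(h_i)}.
\]
Since $n!/n^n>e^{-n}$, there is $\phi_i:\Omega\to\mathbb R$ with
\[
\phi_i(x^+)-\phi_i(x^-)=h_i(x)\quad\forall x,\qquad\Psi(\phi_i)\le2n.
\]

\emph{Step 3: one Hermitian process for all $i$.} Let $\bar\phi$ be the average of $\phi_0,\dots,\phi_D$, and let $\cT$ have law $Q_{\bar\phi}$. From now on, $F$ and $w$ refer to $\cT$. By convexity and \eqref{e:KL},
\begin{equation}\label{e:KL3}
\KL(\hat\cS\,\|\,Q_{\bar\phi})\le3n.
\end{equation}
With $\psi_i:=\phi_i-\bar\phi$, we have
\[
\Psi(\phi_i)-\Psi(\bar\phi)=F(\psi_i)+\E\psi_i(\cT)-\E\psi_i(\hat\cS).
\]
The $\psi_i$ add up to zero, so summing over $i$ gives $\sum_{i=0}^DF(\psi_i)\le3(D+1)n$. Now put $u_i:=\psi_i-\psi_0$ for $1\le i\le D$. Then $u_i(x^+)-u_i(x^-)=h_i(x)$, and by \eqref{e:Flow},
\[
\sum_{i=1}^D\sum_{\{a,b\}}w_{ab}|u_i(a)-u_i(b)|\le D\sum_{i=0}^D\big(3F(\psi_i)+4n\big)\le26D^2n.
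\]

\emph{Step 4: rounding.} Define $\pi:\Omega\to\mathbb Z^D$ by $\pi_i(a):=\lfloor u_i(a)/R+\xi_i\rfloor$, where $\xi$ is uniform on $[0,1]^D$. The probability that $\pi(a)\ne\pi(b)$ is at most $\sum_i|u_i(a)-u_i(b)|/R$. Hence we can fix $\xi$ so that, with $t:=12/\gamma$,
\begin{equation}\label{e:cut}
\sum_{\{a,b\}:\,\pi(a)\ne\pi(b)}w_{ab}\le\frac{26D^2n}R=e^{-2t}n.
\end{equation}
The maps $\pi^\pm(x):=\pi(x^\pm)$ satisfy the first claim of the theorem.

\emph{Step 5: in-degrees.} We have $N_z=|\hat\cS\cap\pi^{-1}(z)|$. Let $M_z:=|\cT\cap\pi^{-1}(z)|$. For any choice of signs $\sigma:\pi(\Omega)\to\{\pm1\}$, the bounds \eqref{e:Fup} and \eqref{e:cut} give $F(t\,\sigma\circ\pi)\le n$. There are at most $4^n$ such choices, so
\[
\E\exp\Big(t\sum_z|M_z-\E M_z|\Big)\le4^ne^n\le e^{3n}.
\]
The entropy inequality $\E_Pg\le\KL(P\|Q)+\log\E_Qe^g$ and \eqref{e:KL3} now yield
\[
\E\sum_z|N_z-\E M_z|\le6n/t=\gamma n/2.
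\]
Let $q_z$ be an integer nearest to $\E M_z$. Since $N_z$ is an integer, $|N_z-q_z|\le2|N_z-\E M_z|$, and the second claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{t:upper}}

The norm computed in the next lemma is that of a triangular matrix studied by Davies and Simon \cite{DS}.

\begin{lemma}\label{l:cluster}
The claims of Example~\ref{ex:cluster} hold.
\end{lemma}

\begin{proof}
Let $\bN$ be the $\ell\times\ell$ matrix with ones strictly below the diagonal and zeros elsewhere. Put $\bN':=\bI_r\otimes\bN$, so that $\bK=r^{-1}\mathbf 1\mathbf 1^\top-\bN'$. For any vector $u$, the matrix $\Diag(u)\bN'$ is nilpotent. The formula for a rank-one update of a determinant gives
\[
\det[\bI+\Diag(u)\bK]=1+\frac1r\sum_{i\ge0}\mathbf 1^\top(\Diag(u)\bN')^iu=\frac1r\sum_{j=1}^r\prod_{a=1}^\ell(1+u_{j,a}).
\]
Indeed, the $i$-th term of the series is the sum, over the clusters, of the elementary symmetric polynomials of degree $i+1$. Comparing coefficients shows that $\bK$ is a kernel for $\cS$.

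Let $\mathbf P$ be the orthogonal projection onto the constant vectors of $\mathbb R^r$. Then
\[
2\bK-\bI=\mathbf P\otimes(\bI+2\bN)^\top-(\bI_r-\mathbf P)\otimes(\bI+2\bN),
\]
so $\|2\bK-\bI\|=\|\bI+2\bN\|$. Put $\theta:=\pi/(4\ell)$ and $v_a:=\cos((2a-1)\theta)>0$. Summing the cosines gives
\[
((\bI+2\bN)v)_a=\cot\theta\,\sin((2a-1)\theta)=\cot\theta\cdot v_{\ell+1-a}.
\]
Reversing the rows of $\bI+2\bN$ thus produces a symmetric matrix with nonnegative entries and positive eigenvector $v$. Its norm is the corresponding eigenvalue, $\cot\theta$.
\end{proof}

Call a class of functions \emph{$(B,\delta)$-balanced} if the following holds. For every $\cY\subset\cX$ and every integer $1\le r\le|\cY|$, there are $r$ disjoint sets $A_1,\dots,A_r\subset\cY$, of a common size $\ell\in\{1,\dots,k\}$, such that every $f$ in the class satisfies
\[
|f(A_j)-f(A_{j'})|\le B\,(r/|\cY|)^{\delta/2},\qquad\forall j,j'.
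\]

\begin{lemma}\label{l:peel}
For a $(B,\delta)$-balanced class and an integer $1\le m\le n$, there is a DPP of constant cardinality, with a real kernel, that satisfies \eqref{e:kernel} and $\sum_{x\in\cS}1/p_x=n$, and such that every $f$ in the class satisfies
\[
\PP(|\err(f)|\ge\eps)\le2\exp\Big(-\frac{2\eps^2}{B^2}\Big(\frac m{4+2\delta}\Big)^{1+\delta}\Big),\qquad\forall\eps>0.
\]
\end{lemma}

\begin{proof}
Let $M:=m/(2+\delta)$. We remove points from $\cX$ in rounds. Suppose that $n_t=u_tn>0$ points remain before round $t$, and set
\[
r_t:=\min\Big(n_t,\ \Big\lceil\frac nMu_t^{\delta/(1+\delta)}\Big\rceil\Big).
\]
Remove $r_t$ disjoint sets of a common size $\ell_t$, as provided by the hypothesis. When no point remains, pick one set uniformly from each round, independently, and let $\cS$ be their union.

By Lemma~\ref{l:cluster}, $\cS$ is a DPP with a block-diagonal kernel, and $\|2\bK-\bI\|\le\cot(\pi/4k)$. A point removed in round $t$ has $p_x=1/r_t\ge M/(2n)$. Also, $\sum_{x\in\cS}1/p_x=\sum_t\ell_tr_t=n$.

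We have $\ell_t=n(u_t-u_{t+1})/r_t$. A round with $r_t=n_t$ is the last one and has $\ell_t=1$. Hence
\[
|\cS|=\sum_t\ell_t\le1+M\int_0^1u^{-\delta/(1+\delta)}\,du=1+(1+\delta)M<m+1,
\]
so $|\cS|\le m$.

Finally, $n^{-1}L_\cS(f)$ is a sum of independent terms, one for each round. Let $c_t$ be the length of the range of the $t$-th term. If $r_t=1$, then $c_t=0$. If $r_t\ge2$, then $r_t/n\le(2/M)u_t^{\delta/(1+\delta)}$, and so
\[
c_t^2\le B^2\Big(\frac{r_t}n\Big)^{2+\delta}u_t^{-\delta}\le B^2\Big(\frac2M\Big)^{1+\delta}\frac{r_t}n.
\]
Since $\sum_tr_t\le n$, Hoeffding's inequality gives the claim.
\end{proof}

\begin{lemma}\label{l:sun}
Let $r\ge2$, and colour the $k$-subsets of a set $\cY$ with at most $J$ colours. If $|\cY|\ge k^2rJ^{1/k}$, then there are pairwise disjoint sets $A_0,A_1,\dots,A_r\subset\cY$, with $A_1,\dots,A_r$ nonempty, such that the unions $A_0\cup A_j$, $1\le j\le r$, are $k$-sets of the same colour.
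\end{lemma}

\begin{proof}
There are at least $(|\cY|/k)^k\ge J\,k!\,r^k$ subsets of size $k$, so some colour is used more than $k!(r-1)^k$ times. By the Erd\H os--Rado sunflower lemma \cite{ER}, any family of more than $k!(r-1)^k$ sets of size $k$ contains $r$ distinct sets whose pairwise intersections all coincide. Take $A_0$ to be this intersection.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Let $E:=\operatorname{span}(1,f_1,\dots,f_D)$, with the sup norm. We claim that its unit ball is $(10k^{1+\delta},\delta)$-balanced. Given $\cY$ and $r$, put
\[
\eta:=10k\,(k^2r/|\cY|)^{k/D}.
\]
If $r=1$ or $\eta\ge2$, any $r$ singletons will do.

Otherwise, associate with each $k$-set $A\subset\cY$ the functional $f\mapsto f(A)$ in $E^*$. These functionals have norm at most $k$ and agree on the constants. They therefore lie in a ball of radius $2k$ in an affine subspace of dimension at most $D$. This ball is covered by at most $(1+8k/\eta)^D\le(10k/\eta)^D=:J$ sets of diameter at most $\eta$, which we use as colours. Since $|\cY|=k^2rJ^{1/k}$, Lemma~\ref{l:sun} applies. The common part $A_0$ cancels, so $|f(A_j)-f(A_{j'})|\le\eta$ for $j,j'\ge1$ and all $f$ in the unit ball. This proves the claim.

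The unit ball of $E$ has a $1/2$-net of size at most $5^{D+1}$. By linearity, the supremum of $|\err|$ over the ball is at most twice its maximum over the net. Lemma~\ref{l:peel} and a union bound finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}

We estimate the entropy of $\cS$ in two ways. A bounded norm forces it to be large. The argument is the familiar passage from a zero-free region to bounds on cumulants, as in \cite{LPRS}.

\begin{lemma}\label{l:entropy}
Under \eqref{e:class}, $H(\cS)\ge\tau^2n/(13\kappa)$.
\end{lemma}

\begin{proof}
Fix $S\subset\cX$, and let $Y:=n-2|\cS\triangle S|\in[-n,n]$. Since $\E|\cS\triangle S|\ge\sum_xp_x(1-p_x)\ge\tau n/2$, we have $\E Y\le(1-\tau)n$. Let $\Sigma$ be the diagonal matrix with entries $1$ on $S$ and $-1$ elsewhere. By \eqref{e:gen},
\[
\E e^{zY}=\det\big[\cosh(z)\bI+\sinh(z)\Sigma(2\bK-\bI)\big].
\]
This does not vanish for $|z|<a:=\pi/(4\kappa)$, because there $|\tanh z|\le\tan|z|<1/\kappa$. On this disc, $g(z):=\log\E e^{zY}=\sum_{j\ge1}g_jz^j$ is analytic, with $g_1=\E Y$ and $\operatorname{Re}g\le an$. Carath\'eodory's coefficient inequality gives $|g_j|\le2an/a^j$. With $y:=\tau/5$, Markov's inequality yields
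\[
\log\PP(\cS=S)=\log\PP(Y=n)\le g(ya)-yan\le-an\Big(\tau y-\frac{2y^2}{1-y}\Big)\le-\frac{a\tau^2n}{10}.
\]
This holds for every $S$, and $40/\pi<13$.
\end{proof}

On the other hand, a graph whose edges reproduce generic data has few independent cycles. The \emph{cycle rank} of a multigraph is the number of edges outside a maximal spanning forest.

\begin{lemma}\label{l:generic}
Let $0<\delta\le2$, $\lambda:=n^{\delta/3}$ and $\beta:=9/(\delta D)$. With probability tending to $1$, the random functions $f_i$ have the following property. Whenever $p\in[\tau,1]^\cX$ and $\pi^\pm:\cX\to\mathbb Z^D$ satisfy
\[
\big|\lambda f_i(x)/p_x-(\pi_i^+(x)-\pi_i^-(x))\big|\le1,\qquad\forall x,i,
\]
the multigraph of $\pi^\pm$ has cycle rank at most $\beta n$.
\end{lemma}

\begin{proof}
Put $\Delta:=\pi^+-\pi^-$ and $\omega_x:=\lceil\lambda/p_x\rceil$. Then
\begin{equation}\label{e:near}
|\omega_xf_i(x)-\Delta_i(x)|\le2,\qquad\forall x,i.
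\end{equation}
There are at most $(2\lambda/\tau)^n$ possible vectors $\omega$. The underlying abstract multigraph is given by a partition of the $2n$ endpoints, so there are at most $(2n)^{2n}$ of them. Fix $\omega$, an abstract multigraph of cycle rank larger than $\beta n$, and a maximal spanning forest of it.

Condition on the values of the $f_i$ at the edges of the forest. By \eqref{e:near}, there are at most $5^{Dn}$ possibilities for $\Delta$ on the forest. Each of them determines $\Delta$ on all other edges, by summing along paths. For each such edge $x$ and each $i$, \eqref{e:near} then confines $f_i(x)$ to an interval of length at most $4/\lambda$. These values are independent and uniform. For large $n$, the probability that the property fails is therefore at most
\[
(2\lambda/\tau)^n(2n)^{2n}\,5^{Dn}(4/\lambda)^{D\beta n}=\big(C'n^{\delta/3-1}\big)^n,
\]
where $C'$ does not depend on $n$. This tends to $0$.
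\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Choose $\theta>0$ large, and then $\gamma>0$ small, so that
\[
\theta\gamma+2\log\coth(\theta/2)\le\frac{\tau^2}{26\kappa}.
\]
Let $R$ be as in Theorem~\ref{t:law}. It does not depend on $n$. Suppose that the $f_i$ have the property of Lemma~\ref{l:generic}, and that some DPP satisfies \eqref{e:class} and \eqref{e:tail}.

Put $Y_i:=n\err(f_i)$ and $v:=Cn^{1-\delta}$. By \eqref{e:tail}, $\PP(|Y_i|\ge y)\le Ce^{-y^2/v}$ for all $y>0$, so $\E e^{Y_i^2/(2v)}\le1+C$. For $n$ large, it follows that
\[
\E e^{R\lambda Y_i}\le(1+C)e^{R^2\lambda^2v/2}=(1+C)\exp\big(CR^2n^{1-\delta/3}/2\big)\le e^n.
\]
Theorem~\ref{t:law} therefore applies to $h_i(x):=R\lambda f_i(x)/p_x$. By Lemma~\ref{l:generic}, the resulting multigraph has cycle rank at most $\beta n$.

An orientation of a forest is determined by its in-degrees, as one sees by removing leaves one at a time. Hence $\cS$ is determined by $(N_z)_z$ and by the orientations of the at most $\beta n$ edges outside a maximal spanning forest. Comparing the law of $N_z$ with the law on $\mathbb Z$ proportional to $e^{-\theta|j-q_z|}$ gives
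\[
H(N_z)\le\theta\,\E|N_z-q_z|+\log\coth(\theta/2).
\]
There are at most $2n$ vertices, so
\[
H(\cS)\le\beta n\log2+\sum_zH(N_z)\le\frac{9n\log2}{\delta D}+\frac{\tau^2n}{26\kappa}.
\]
With Lemma~\ref{l:entropy}, this gives $\delta\le(234\log2)\,\kappa/(\tau^2D)<200\kappa/(\tau^2D)$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{t:var}}

For $x\ne y$, put $w_{xy}:=\bK_{xy}\bK_{yx}=p_xp_y-\PP(x,y\in\cS)$. This number is real and at most $p_xp_y$. Let $v_x:=(f_i(x))_i$ and $h_x:=v_x/p_x$, and write $|\cdot|$ for the Euclidean norm. Then
\begin{equation}\label{e:V}
V:=n^2\sum_i\Var[\err(f_i)]=\sum_xp_x(1-p_x)|h_x|^2-\sum_{x\ne y}w_{xy}\langle h_x,h_y\rangle.
\end{equation}
The Cauchy--Schwarz inequality, applied to row $x$ and column $x$ of $2\bK-\bI$, gives
\begin{equation}\label{e:row}
\sum_{y\ne x}|w_{xy}|\le\tfrac14\big(\|2\bK-\bI\|^2-(2p_x-1)^2\big).
\end{equation}

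\begin{proof}[Proof of (a)]
By \eqref{e:row}, $e_x:=p_x(1-p_x)-\sum_{y\ne x}|w_{xy}|\ge0$. We can rewrite \eqref{e:V} as $V=\sum_xV_x$, where
\[
V_x:=e_x|h_x|^2+\frac12\sum_{y\ne x}|w_{xy}|\,\big|h_x-\operatorname{sgn}(w_{xy})h_y\big|^2\ge0.
\]
Here $v_x=(1,x)$, so both $|h_x|$ and $|h_x+h_y|$ are at least $1/p_x$. For every real $t$,
\[
|x-y|\le|x-ty|+\sqrt D\,|1-t|\le\sqrt{D+1}\,|v_x-tv_y|.
\]
Therefore $|h_x-h_y|\ge|x-y|/(p_x\sqrt{D+1})$.

Let $\eta:=\frac13(16m)^{-1/D}$, and call $y\ne x$ a neighbour of $x$ if $\|x-y\|_\infty\le\eta$. A point has no neighbour if $\eta q<1$, and at most $(3\eta q)^D=n/(16m)$ neighbours otherwise. By Markov's inequality, the sum of $p_y$ over the neighbours of $x$ exceeds $1/4$ for at most $n/4$ points $x$. Likewise, $p_x>2m/n$ for at most $n/2$ points.

Let $x$ be one of the remaining points, of which there are at least $n/4$. Then $p_x\le1/2$, so $e_x+\sum_{y\ne x}|w_{xy}|\ge p_x/2$. The neighbours with $w_{xy}>0$ contribute at most $p_x/4$ to this sum. It follows that
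\[
V_x\ge\frac12\cdot\frac{p_x}4\cdot\frac{\eta^2}{(D+1)p_x^2}\ge\frac{\eta^2n}{16(D+1)m}.
\]
Thus $V/n^2\ge\eta^2/(64(D+1)m)$, which proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
By Hoeffding's inequality and a union bound for random signs, there are $v_x\in\{\pm1\}^D$ with $|\langle v_x,v_y\rangle|\le\sqrt{6D\log n}$ for all $x\ne y$. Since $\sum_xp_x\le n/2$, we have $\sum_x1/p_x\ge2n$. By \eqref{e:V} and \eqref{e:row},
\[
V\ge Dn-\frac{n\kappa^2}{4\tau^2}\sqrt{6D\log n}\ge\frac{Dn}2.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{c:main}}

\begin{proof}
Let $1\le\kappa\le D$, and let $k\ge1$ be the largest integer with $\cot(\pi/4k)\le\kappa$. We have $j\le\cot(\pi/4j)\le4j/\pi$ for all $j\ge1$. Hence $k\le D$ and $2k\ge k+1>\pi\kappa/4$. Theorem~\ref{t:upper} then has $\delta\le2$, so that $p_x\ge m/(8n)$, and it gives
\[
\delta^*(\kappa,D)\ge2k/D\ge3\kappa/(4D).
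\]
The tail bound in Definition~\ref{d:exp} implies $\Var[\err(f)]=\mathcal O(m^{-1-\delta})$. Theorem~\ref{t:var}(a) therefore gives $\delta^*(1,D)\le2/D$.

Finally, if the property in Definition~\ref{d:exp} holds for some exponent, it holds for all smaller ones. Theorem~\ref{t:lower}, with $n=2m$ and $\tau=1/16$, gives the upper bound with $A=200\cdot16^2$.
\end{proof}

\subsection{Proof of Theorem \ref{t:smooth}}

\begin{proof}
Constants below depend only on $s,k,d$. We show that the class of all functions with derivatives bounded as in the statement is $(B,\delta)$-balanced for some $B$.

Let $\cY\subset\cX$ and $2\le r\le|\cY|$; the case $r=1$ is trivial. For an integer $q\ge1$, split $[0,1]^d$ into $q^d$ cubes of side $1/q$. One of them, with centre $x_0$, contains at least $|\cY|/q^d$ points of $\cY$. For a $k$-set $A$ of these points and $1\le|\nu|<s$, the moment $\sum_{x\in A}(x-x_0)^\nu$ lies in a fixed interval of length $kq^{-|\nu|}$. Cut this interval into $kq^{s-|\nu|}$ pieces of length $q^{-s}$, and colour $A$ by the list of pieces containing its moments. This uses at most $C_1q^b$ colours. Lemma~\ref{l:sun} thus applies as soon as
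\begin{equation}\label{e:q}
|\cY|\ge C_2\,r\,q^{d+b/k},\qquad C_2:=k^2C_1^{1/k}.
\end{equation}
It gives $r$ disjoint subsets of the cube, of the same size, whose moments of degrees $1,\dots,s-1$ agree up to $q^{-s}$. Taylor's formula at $x_0$ shows that $|f(A_j)-f(A_{j'})|\le C_3q^{-s}$.

Taking the largest $q$ that satisfies \eqref{e:q} bounds this by $B(r/|\cY|)^{\delta/2}$. If no $q\ge1$ satisfies \eqref{e:q}, then $|\cY|/r<C_2$, and singletons suffice once $B\ge2C_2^{\delta/2}$.

Now apply Lemma~\ref{l:peel}. Since $\sum_{x\in\cS}1/p_x=n$, we have $|\err(f)-\err(g)|\le2\|f-g\|_\infty$. If $|\err(f)|\ge\eps$ for some $f\in\cF$, then $|\err(g)|\ge\eps/2$ for some $g$ in the net. A union bound completes the proof.
\end{proof}

\end{document}
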